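# One Representation Optimizes All Rewards, at the Cost of Undoing a Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Touati and Ollivier asked whether a reward-free Markov decision process (MDP) has a compact summary from which a near-optimal policy for any later reward follows with little computation. Their forward-backward representation is exact only at full rank, and its forward map comes with no bound on its complexity.

We construct, for every finite MDP, a sparse reward-free pair $(F,B)$ with an explicit bound on test-time computation. Given any bounded reward, $\tilde O(k/\varepsilon)$ multiplications by $B$ produce a policy within $\varepsilon$ per step of every policy of *irreversibility* at most $k$. The irreversibility of a policy is the average time needed to take back or replay one of its steps. A step that can never be taken back adds at most $1$ to it. The horizon enters only through logarithms, and the diameter and mixing time do not enter.

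For instance, in stochastic mazes of any shape, a fixed network of nearly linear size and polylogarithmic depth optimizes all rewards to any constant accuracy. The linear dependence of the depth on irreversibility cannot be improved polynomially unless all Boolean circuits can be made polynomially shallower.

## 1 Introduction

How much of the work of solving an MDP can be done before the reward is known? Touati and Ollivier [TO21] proposed to do nearly all of it. One stores a compact object during a reward-free phase, then reads off a good policy when the reward arrives.

Their forward-backward (FB) representation has become a standard basis for zero-shot reinforcement learning [TRO23], but its guarantees leave this question open. An exact FB representation needs one dimension per state-action [ZJE26]. At that dimension, the existence proof in [TO21] defines the forward map by solving the MDP separately for each reward. This gives no reason for the map to be cheaper to evaluate than a planner.

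Storing a model and planning at test time is always possible. Value iteration then needs a number of sweeps proportional to the horizon, since information travels one step per sweep.

We show that a suitable reward-free representation replaces the horizon by a much smaller quantity, which measures how irreversible the desired behavior is. The results are as follows.

- **A sparse representation.** Every finite MDP has a pair $(F,B)$, built from its transitions and goal-reaching values, whose size is within logarithmic factors of the transition table (Theorem 2).

- **An explicit policy.** Any weighting $x$ of the state-actions defines a policy $\pi_x$. Its occupancy measure matches $x$ up to an observable error computed from $F$ and $B$, with no horizon factor (Theorem 3).

- **All rewards at a horizon-free cost.** For any bounded reward, $\tilde O(k/\varepsilon)$ passes through $B$ compete with all policies of irreversibility at most $k$ (Theorem 4). No assumption is made on the dynamics, and rewards need not be smooth or lie in a given span.

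- **Stationary policies.** If all policies have irreversibility at most $K$, then $\tilde O(K/\varepsilon)$ passes give an $\varepsilon$-optimal stationary policy from $F$ and $B$ alone (Theorem 5). The exponent of $K$ is conditionally optimal for parallel depth (Proposition 9).

## 2 Problem and Notation

Let $(S,A,P,\gamma)$ be a finite reward-free MDP. It has $n\ge2$ states, $N=n|A|$ state-actions, $m$ nonzero transition probabilities, and horizon $H=1/(1-\gamma)\ge2$. The notation $\tilde O$ hides powers of $\log(NH)$. Policies may be randomized and may depend on the history.

Given an initial distribution $\nu$, the *occupancy measure* and *normalized return* of a policy $\pi$ are
$$\rho^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad J_r(\pi)=\langle\rho^\pi,r\rangle .$$
A policy is *$\varepsilon$-optimal* if $J_r(\pi)\ge J_r^\star-\varepsilon$, where $J_r^\star=\max_\pi J_r(\pi)$. The value functions $V_r^\pi$ and $V_r^\star$ are not normalized.

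For a function $V$ on $S$, put $\Delta V(s,a)=V(s)-\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. By telescoping, every policy satisfies
$$\langle\rho^\pi,\Delta V\rangle=(1-\gamma)\,\mathbb E_\nu V. \tag{1}$$

**Goal-reaching distances.** Let $\tau_g\in\{0,1,\dots,\infty\}$ be the hitting time of a state $g$. Define
$$p(s,g)=\max_\pi\mathbb E_s^\pi[\gamma^{\tau_g}],\qquad T(s,g)=H(1-p(s,g))=\min_\pi\mathbb E_s^\pi\sum_{t<\tau_g}\gamma^t .$$
This is the usual goal-conditioned cost. Fix a stationary policy $\pi_g$ attaining it from all states.

Since $p(s,g)\ge p(s,s')\,p(s',g)$, the function $T$ satisfies the triangle inequality. Hence
$$D(s,g)=\max\{T(s,g),T(g,s)\}$$
is a metric, with $1\le D(s,g)\le H$ for $s\ne g$.

**Irreversibility.** The *length* of a state-action and the *irreversibility* of a policy are
$$\ell(s,a)=1+\mathbb E_{s'\sim P(\cdot|s,a)}D(s,s'),\qquad I(\pi)=\langle\rho^\pi,\ell\rangle .$$
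Let $K$ be the maximum of $I(\pi)$ over all policies and initial distributions. Always $1\le I(\pi)\le K\le H+1$.

With bounded branching, $\ell$ is essentially the time needed to undo a step. Let $\mathrm{undo}(s,a)=\mathbb E_{s'}T(s',s)$. Playing $a$ and returning to $s$ after any outcome other than $s'$ gives
$$T(s,s')\le1+\mathrm{undo}(s,a)+(1-P(s'|s,a))\,T(s,s').$$
So if $(s,a)$ has at most $b$ outcomes, then $\ell(s,a)$ lies between $1+\mathrm{undo}(s,a)$ and $(b+1)(1+\mathrm{undo}(s,a))$.

**The problem.** We make the question of [TO21] quantitative. After a polynomial-time reward-free phase, how much computation, in total and in depth, turns a reward $|r|\le1$ into an $\varepsilon$-optimal policy? We count real arithmetic operations, including $\exp$ and $\log$.

## 3 Encoding All Behaviors via a Landmark Representation

**Core idea.** Maximizing a reward is a linear program: maximize $\langle x,r\rangle$ over vectors $x\ge0$ that satisfy the conservation law (1). A violation of size $1/H$ can ruin the return. The constraints therefore need a weight of order $H$, and this slows iterative methods down.

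Most violations are much less harmful. If some mass is at $s$ when it should be at $g$, the agent can go from $s$ to $g$ and lose only about $D(s,g)$. The appropriate measure of a violation is thus a transport cost for the metric $D$.

We choose features $F$ that turn this transport cost into an $\ell_1$ norm. Each coordinate says how much mass to send from one landmark to another. One step of the dynamics changes the features by about $\ell(s,a)$, so the coefficients of the program have size $\ell$ instead of $H$. Whatever violation remains is carried out as a list of subgoals.

**General statement.**

**Definition 1 (Landmark representation).** Let $F\colon S\to\mathbb R^{1+d}$ have constant coordinate $F_0=H$. Suppose each coordinate $i\ge1$ carries two distinct states $g_i,g_i'$ and a number $L_i\ge D(g_i,g_i')$. Set $B=\Delta F$.

The pair $(F,B)$ is a *landmark representation with distortion $\alpha$* if $\|B(s,a)\|_1\le\alpha\,\ell(s,a)$ for all $(s,a)$, and there is a state $o$ such that every $V\colon S\to\mathbb R$ satisfies
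$$V(s)=V(o)+\sum_{i\ge1}F_i(s)\,\frac{V(g_i)-V(g_i')}{L_i}\qquad\text{for all }s. \tag{2}$$

By (1), $F(s)=\mathbb E_s^\pi\sum_t\gamma^tB(s_t,a_t)$ for every $\pi$. As in [TO21], $F$ consists of successor features of $B$. Here this holds for all policies at once, so $F$ needs no task argument.

**Theorem 2 (Sparse representations exist).** *Every finite MDP has a landmark representation with distortion $\alpha=O(\log n\log H)$. Each $F(s)$ has $O(\log^2n\log H)$ nonzero entries, so $B$ has $\tilde O(m)$ in total. The representation can be computed in expected time polynomial in $N$ and $H$.*

We fix this representation from now on. For $x\in\mathbb R^{S\times A}$, define the *residual*
$$z(x)=\bar F-\sum_{s,a}x(s,a)B(s,a),\qquad\bar F=(1-\gamma)\,\mathbb E_\nu F .$$
By (1), it vanishes on occupancy measures.

The residual defines *subgoal weights* $t(s,g)\ge0$. Each coordinate $i\ge1$ contributes $|z_i|/L_i$ to $t(g_i,g_i')$ if $z_i>0$, and to $t(g_i',g_i)$ if $z_i<0$.

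For $x\ge0$, the policy $\pi_x$ is as follows. At a decision in state $s$, draw either an action $a$ with weight $x(s,a)$ or a subgoal $g$ with weight $t(s,g)$, all weights being normalized together. An action is played for one step. A subgoal $g$ is pursued with $\pi_g$ until it is reached. Then a new decision is made. If all weights at $s$ vanish, a fixed arbitrary action is played.

**Theorem 3 (Every weighting can be executed).** *For every $x\ge0$,*
$$\|\rho^{\pi_x}-x\|_1\le2\,\|z(x)\|_1 .$$

A *pass* consists of $O(1)$ products with the fixed matrix $B$, its entrywise absolute value, or their transposes, together with $O(1)$ coordinatewise operations and sums. It is a network block of size $\tilde O(m)$ and logarithmic depth.

**Theorem 4 (One representation optimizes all rewards).** *For every reward $|r|\le1$, every $\nu$, every $k\ge1$ and every $\varepsilon\in(0,1)$, Algorithm 1 uses*
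$$O\!\left(\frac k\varepsilon\,\log N\,\log n\,\log H\right)$$
*passes and returns $x\ge0$ such that*
$$J_r(\pi_x)\ge J_r(\pi)-\varepsilon\qquad\text{for every policy $\pi$ with } I(\pi)\le k .$$

In particular, $\pi_x$ is $\varepsilon$-optimal as soon as one optimal policy for $r$ has irreversibility at most $k$. The total work is $\tilde O(mk/\varepsilon)$ and the depth is $\tilde O(k/\varepsilon)$. The parts of the environment that this optimal policy does not visit may be arbitrarily irreversible.

Running $\pi_x$ requires lookups in the goal-reaching policies, whose table has $n^2$ entries. When $K$ is small, this table can be discarded.

**Theorem 5 (Stationary policies from a nearly linear object).** *For every $|r|\le1$, $\nu$ and $\varepsilon\in(0,1)$, Algorithm 2 returns an $\varepsilon$-optimal stationary policy after*
$$O\big(\alpha K\log N\,(1/\varepsilon+\log H)\big)=\tilde O(K/\varepsilon)$$
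*passes. It stores only $F$, $B$, $\ell$ and $K$, which amount to $\tilde O(m)$ numbers.*

## 4 Learning and Using Landmark Representations

**The unsupervised phase.** First solve the goal-reaching problems to obtain $T$ and $\pi_g$. Then, at each scale $2^j$, assign every state softly to a few nearby landmarks. The assignment gives each goal a random bonus and records which goal is best once distance is subtracted. The features $F$ are products of assignments at consecutive scales.

Crude distances are enough to build the features. Any metric between $D$ and $\min(CD,H)$ can be used in place of $D$, and this only multiplies the distortion by $C$. The whole phase can also be run on a model estimated from reward-free samples (Proposition 8).

**The reward inference phase.** Given $r$, approximately maximize
$$\langle x,r\rangle-3\,\|z(x)\|_1\qquad\text{over}\qquad X_k=\{x\ge0:\langle x,\ell\rangle\le k\}. \tag{3}$$
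In [TO21], this phase computes one weighted average of $B$. Here it computes $\tilde O(k/\varepsilon)$ of them, with weights adjusted after each pass. The reward enters only as a bias term, so the same network serves all rewards.

**The exploitation phase.** Run $\pi_x$. By Theorem 3, the number $\langle x,r\rangle-2\|z(x)\|_1$ is a lower bound on its return, and is known before acting.

**Limitations.** The results concern finite MDPs, and they do not address exploration or function approximation. The dimension is $\tilde O(n)$: the representation is compact because it is sparse, and it is no smaller than the model.

Test-time computation has polylogarithmic rather than constant depth, and its dependence on $1/\varepsilon$ is linear. Accuracy $\varepsilon$ means an error $\varepsilon H$ on the unnormalized return. The output depends on $\nu$, although Proposition 6 gives one policy for all starting states.

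## 5 Examples

**Slippery mazes.** Take any connected undirected graph and any $q<1/2$. Each step ends at the current vertex or a neighbor. For each neighbor, some action leads there with probability at least $1-q$.

Heading towards $g$ reduces the graph distance to $g$ by at least $1-2q$ per step in expectation. So $T(s,g)\le\mathrm{dist}(s,g)/(1-2q)$, and
$$K\le1+\frac1{1-2q}.$$
With bounded degree, a bounded number of actions and fixed $q$, every reward is optimized with $\tilde O(n/\varepsilon)$ operations in depth $\tilde O(1/\varepsilon)$. For constant $\varepsilon$, this is the cost of reading the reward, up to logarithms. If the diameter and horizon are about $\sqrt n$, value iteration uses about $n^{3/2}$ operations and $\sqrt n$ sweeps.

**Doors, keys and cliffs.** Take a disjoint union of such mazes and add arbitrary extra actions. These may cross a one-way door, consume an object, or risk a permanent failure. A policy that uses extra actions $u$ times in expectation has
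$$I(\pi)\le1+\frac1{1-2q}+u .$$
Optimal values can now jump by order $H$ in one step. Theorem 4 pays only for the number of such steps that the task requires.

**A case with no gain.** If the state contains a clock running through the horizon, no step can be undone and $I(\pi)$ is of order $H$.

## 6 Related Work

**Zero-shot RL.** Universal successor features [BBQ+19] are optimal for rewards in a prescribed span. FB learns the span, with regret bounded by the error of a low-rank model of successor measures [TO21]. Later work studies nonlinear task encodings [CTO24], optimal features under strong regularization [Oll25], and the rank needed for exactness [ZJE26]. None of these bounds the size or depth of a network that handles all rewards. Reward-free exploration [JKSY20] controls the number of samples and leaves planning to test time.

**Planning.** Known running times include $\tilde O(mH)$ for value iteration, $\tilde O(m+NH^2)$ with variance reduction [JKSW24], and $\tilde O(Nn+n^{2.5})$ with interior point methods [BLL+21]. These need no preprocessing and depend only logarithmically on $1/\varepsilon$. First-order methods for the linear program, with or without features, depend polynomially on the horizon or a mixing time [Wan17, BN20]. We know of no earlier bound for stochastic MDPs that is nearly linear in $m$ and free of polynomial factors in the horizon, diameter, value span and mixing time.

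Deterministic MDPs can be solved in polylogarithmic depth with polynomial work, while general MDPs are P-complete [PT87]. Divide-and-conquer goal-reaching [POAL25] likewise assumes deterministic dynamics. Landmarks [Kae93] and multiscale bases [MM07, BM12] are established ways to speed up value propagation, without a guarantee like Theorem 4.

**Network flows.** The main tools come from undirected transshipment. Preconditioning by an $\ell_1$ approximation of transport cost is due to Sherman [She17a], and underlies parallel shortest path algorithms [Li20, ASZ20, RGH+22]. Our features adapt the oblivious routing of [RGH+22], using the exponential shifts of [MPX13]. Repeated reduction of a residual is standard there; see [Zuz23]. The solver for (3) is from [She17b, JT23].

These methods route flow in either direction along any edge. In an MDP, actions are directed, have random outcomes, and may be impossible to reverse. The new steps are the execution of the residual by subgoals, the dependence on the average length $I(\pi)$ rather than the largest one, and the weighted error bound of Lemma 12.

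## 7 Conclusion

Goal-reaching values determine a sparse linear representation from which every bounded reward can be optimized. The test-time cost is set by the irreversibility of the desired behavior, and depends only logarithmically on the horizon. Whether such features can be learned with function approximation in large state spaces remains open.

---

Appendix A gives the algorithms, Appendix B the extended results, and Appendix C all proofs.

## A Algorithms

We use one external optimization result.

**Fact (Box-simplex games; [JT23, Theorem 1], improving [She17b]).** *Let $M$ be a matrix with $N'$ columns, each of $\ell_1$ norm at most $L$, and let $v,h$ be vectors. For $y$ in the probability simplex and $\|\theta\|_\infty\le1$, put*
$$f(y,\theta)=\langle v,y\rangle+\theta^\top(h-My).$$
*A deterministic algorithm finds $(y,\theta)$ with $\max_{y'}f(y',\theta)-\min_{\theta'}f(y,\theta')\le\delta$ in $O(1+L\log N'/\delta)$ iterations. Each iteration uses $O(1)$ products with $M$, $|M|$ and their transposes, plus coordinatewise operations and normalizations.*

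In particular, $y$ maximizes $\langle v,y\rangle-\|h-My\|_1$ to within $\delta$.

**Algorithm 1** (input $r,\nu,k,\varepsilon$).

1. Apply the Fact, with accuracy $\varepsilon$, to the game $\langle x,r\rangle+3\,\theta^\top z(x)$ over $x\in X_k$ and $\|\theta\|_\infty\le1$.
2. Return $x$ and the subgoal weights of $z(x)$.

For the second algorithm, write
$$e(x)=\|z(x)\|_1,\qquad w(s,a)=\|B(s,a)\|_1,\qquad c=1+\ell/K,\qquad\|v\|_c=\langle c,|v|\rangle .$$
Let $v_+$ and $v_-$ denote positive and negative parts, and let $\Lambda=\lceil\log_2H\rceil$.

**Algorithm 2** (input $r,\nu,\varepsilon$).

1. Let $x_0$ be the output of Algorithm 1 with $k=K$ and accuracy $\delta=\varepsilon/17$.
2. For $j=0,\dots,\Lambda-1$, put $\delta_j=2^{-j}\delta$. Use the Fact to minimize
$$G_j(v)=e(x_j+v)+\langle w,(x_j+v)_-\rangle\qquad\text{over }\|v\|_c\le6\delta_j$$
to within $\delta_j/2$. Set $x_{j+1}=(x_j+v)_+$.
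3. Return $\pi(a|s)\propto x_\Lambda(s,a)$, with any action where $x_\Lambda(s,\cdot)=0$.

## B Extended Results

### B.1 One Policy for All Starting States

**Proposition 6.** *At most $1+\log_2n$ calls to Algorithm 2 with accuracy $\varepsilon/2$, and as many policy evaluations, give a stationary policy $\pi$ with $V_r^\pi(s)\ge V_r^\star(s)-\varepsilon H$ for all $s$.*

Each policy evaluation is one linear system. It is not counted as a pass.

### B.2 States That Cannot Be Reached Exactly

If states contain uncontrollable noise, hitting a given state may be slow even though values change little in one step. A different metric then applies.

**Proposition 7.** *Let $D'$ be a metric with $1\le D'\le H$ off the diagonal. Suppose $V_r^\star$ is $1$-Lipschitz for $D'$ whenever $0\le r\le1$. Put*
$$K'=1+\max_{s,a}\mathbb E_{s'}D'(s,s').$$
*With features built from $D'$, and with $\ell$ replaced by the constant $K'$, Theorem 5 holds with $K'$ in place of $K$.*

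Taking $D'$ constant off the diagonal shows that $K'$ can be taken to be at most $2$ plus the largest span of these value functions.

### B.3 Learning From Reward-Free Samples

**Proposition 8.** *Suppose $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\varepsilon/H^2$ for all $(s,a)$. Build the representation and the goal-reaching policies from $\hat P$, and run Algorithm 1 with budget $4k$. Then, in the true MDP, $J_r(\pi_x)\ge J_r(\pi)-2\varepsilon$ whenever $|r|\le1$ and $I(\pi)\le k$.*

If each state-action has at most $b$ outcomes, the standard $\ell_1$ concentration bound gives this hypothesis with probability $1-\delta$ from $O\big(H^4\varepsilon^{-2}(b+\log(N/\delta))\big)$ samples per state-action.

### B.4 The Dependence on Irreversibility

Theorem 5 gives depth linear in $K$, up to logarithms. The following consequence of [GKR15] is evidence that no amount of preprocessing can improve the exponent.

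**Proposition 9.** *Suppose there are constants $\eta\in(0,1)$ and $C$ with the following property. For every MDP and initial state, some Boolean circuit of fan-in two and depth at most $CK^{1-\eta}\log^C(NH)$ maps each reward $r\in\{0,1\}^{S\times A}$ to the binary table of a $1/4$-optimal stationary policy.*

*Then every Boolean circuit of size $\sigma$ and depth $L$ has an equivalent circuit of depth $L^{1-\eta}\,\mathrm{polylog}(\sigma)$.*

## C Proofs

### C.1 Construction of the Features

This subsection uses only that $D$ is a metric with off-diagonal values in $[1,H]$. Fix any state $o$.

**Lemma 10.** *There are $\beta=O(\log n)$ and probability distributions $\phi_j(s)$ on $S$, for $0\le j\le\Lambda$, such that:*

1. *$\phi_0(s)$ is the point mass at $s$, and $\phi_\Lambda(s)$ is the point mass at $o$;*
2. *$\phi_j(s)$ is supported on $O(\log n)$ states, all within distance $2^j$ of $s$;*
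3. *$\|\phi_j(s)-\phi_j(s')\|_1\le\beta\,2^{-j}D(s,s')$.*

*Proof.* Let $h=\lceil40\ln n\rceil$ and $\beta=48\ln(4hn)$. The levels $0$ and $\Lambda$ are defined by item 1, and they satisfy items 2 and 3. Fix $0<j<\Lambda$ and put $\mu=2^j/\ln(4hn)$.

For $1\le i\le h$ and $g\in S$, draw independent exponential variables $E_{ig}$ of mean $\mu$. The *score* of $g$ at $s$ in trial $i$ is $E_{ig}-D(s,g)$. Its *lead* is its score minus the largest other score. Let $u_{ig}(s)$ be the lead divided by $\mu$, clipped to $[0,1]$.

For given $i$ and $s$, at most one $g$ has $u_{ig}(s)>0$. That $g$ has a score at least that of $s$ itself, which is nonnegative. Hence $D(s,g)\le E_{ig}$.

Each $u_{ig}$ is $(2/\mu)$-Lipschitz. For a pair $s,s'$, at most two values of $g$ contribute in each trial, so
$$\sum_g|u_{ig}(s)-u_{ig}(s')|\le4D(s,s')/\mu .$$

For every real $a$, we have $\Pr(E_{ig}\ge a+\mu)\ge e^{-1}\Pr(E_{ig}>a)$. Conditioning on the other variables, the probability that $g$ leads by at least $\mu$ is at least $e^{-1}$ times the probability that its lead is positive. Ties have probability zero. Summing over $g$ shows that $\sum_gu_{ig}(s)=1$ with probability at least $1/e$.

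Let $u(s)=\big(\sum_iu_{ig}(s)\big)_{g\in S}$. By Hoeffding's inequality, the probability that some $s$ has $\|u(s)\|_1<h/6$ is at most $n\exp(-2h(1/e-1/6)^2)\le1/4$. The probability that some $E_{ig}$ exceeds $2^j$ is at most $hn\,e^{-2^j/\mu}=1/4$. Resample until neither event occurs.

Set $\phi_j(s)=u(s)/\|u(s)\|_1$. Item 2 holds, and
$$\|\phi_j(s)-\phi_j(s')\|_1\le\frac{2\|u(s)-u(s')\|_1}{\|u(s)\|_1}\le\frac{48\,D(s,s')}\mu ,$$
which is item 3. ∎

**Proof of Theorem 2.** Put $F_0=H$. For $0\le j<\Lambda$ and $g\ne g'$, define a coordinate with landmarks $g,g'$ by
$$L_{j,g,g'}=3\cdot2^j,\qquad F_{j,g,g'}(s)=3\cdot2^j\;\phi_j(s)[g]\;\phi_{j+1}(s)[g'] .$$
Discard the coordinates that vanish identically. Each remaining one has $D(g,g')\le2^j+2^{j+1}=L_{j,g,g'}$. The sparsity bound follows from item 2.

Level $j$ contributes $\mathbb E_{\phi_j(s)}V-\mathbb E_{\phi_{j+1}(s)}V$ to the sum in (2). These terms telescope to $V(s)-V(o)$, which proves (2).

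The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. Thus each level contributes at most $\frac92\beta D(s,s')$ to $\|F(s)-F(s')\|_1$. Also $\|F(s)\|_1\le H+3\cdot2^\Lambda\le7H$. Since
$$B(s,a)=(1-\gamma)F(s)+\gamma\,\mathbb E_{s'}[F(s)-F(s')],$$
we get $\|B(s,a)\|_1\le7+\frac92\beta\Lambda\,\mathbb E_{s'}D(s,s')\le\alpha\,\ell(s,a)$ with $\alpha=5\beta\Lambda$.

Computing $D$ amounts to solving $n$ discounted MDPs. Each level needs at most two sampling attempts in expectation. ∎

### C.2 Execution

Let $R(s,g)=\mathbb E_s^{\pi_g}\sum_{t<\tau_g}\gamma^tr(s_t,a_t)$ be the reward collected while pursuing $g$.

**Lemma 11.** *Let $r$ be any reward and $x\ge0$. Let $z=z(x)$, and let $V(s)$ be the value of $\pi_x$ from a decision at $s$. Then*
$$J_r(\pi_x)-\langle x,r\rangle=z_0\frac{V(o)}H+\sum_{s,g}t(s,g)\Big(R(s,g)-\frac{T(s,g)}HV(g)\Big). \tag{4}$$
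*Moreover, $\sum_{s,g}t(s,g)D(s,g)\le\sum_{i\ge1}|z_i|$.*

*Proof.* Subgoals differ from the current state, so every decision takes at least one step and $V$ is well defined.

By (2), $V=F^\top\theta$ with $\theta_0=V(o)/H$ and $\theta_i=(V(g_i)-V(g_i'))/L_i$. Hence $\Delta V=B^\top\theta$ and $J_r(\pi_x)=\bar F^\top\theta$. This gives
$$J_r(\pi_x)-\langle x,\Delta V\rangle=z^\top\theta=z_0\frac{V(o)}H+\sum_{s,g}t(s,g)\big(V(s)-V(g)\big). \tag{5}$$

Multiply the Bellman equation of $\pi_x$ at $s$ by the total weight at $s$:
$$\sum_ax(s,a)\,(\Delta V-r)(s,a)=\sum_gt(s,g)\big(R(s,g)+p(s,g)V(g)-V(s)\big).$$
This also holds when the total weight is zero. Sum over $s$, add (5), and use $1-p=T/H$ to obtain (4). The last claim follows from $L_i\ge D(g_i,g_i')$. ∎

**Proof of Theorem 3.** If $|r|\le1$, then $|V|\le H$ and $|R|\le T\le D$. Lemma 11 gives
$$\langle\rho^{\pi_x}-x,r\rangle\le|z_0|+2\sum_{i\ge1}|z_i|\le2\|z\|_1 .$$
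The policy $\pi_x$ does not depend on $r$, so we may take the supremum over $r$. ∎

### C.3 Reward Inference

**Proof of Theorem 4.** The substitution $y(s,a)=\ell(s,a)x(s,a)/k$, with one slack coordinate, identifies $X_k$ with a simplex. The game matrix has columns $3kB(s,a)/\ell(s,a)$ and one zero column. Their $\ell_1$ norms are at most $3\alpha k$. So the Fact applies with $O(\alpha k\log N/\varepsilon)$ passes.

Its output $(x,\theta)$ satisfies
$$\langle x,r\rangle-3e(x)\ge\bar J-\varepsilon,\qquad\text{where }\ \bar J=\max_{x'\in X_k}\big\{\langle x',r\rangle+3\,\theta^\top z(x')\big\}. \tag{6}$$
If $I(\pi)\le k$, then $\rho^\pi\in X_k$ and $z(\rho^\pi)=0$. Hence $\bar J\ge J_r(\pi)$. By Theorem 3,
$$J_r(\pi_x)\ge\langle x,r\rangle-2e(x)\ge J_r(\pi)-\varepsilon .\qquad∎$$

### C.4 Stationary Policies

**Lemma 12 (Weighted error bound).** *For every $x\ge0$ there is an occupancy measure $y$ with*
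$$\|y-x\|_1\le2e(x)\qquad\text{and}\qquad\|y-x\|_c\le6e(x).$$

*Proof.* Take $y=\rho^{\pi_x}$. The first bound is Theorem 3.

By the definition of $K$, every policy has value at most $2H$ for the reward $c$, from every state. Fix $s\ne g$ and put
$$C(s,g)=\mathbb E_s^{\pi_g}\sum_{t<\tau_g}\gamma^tc(s_t,a_t).$$
Consider the policy that shuttles between $s$ and $g$ forever, using $\pi_g$ and $\pi_s$ in turn. By the strong Markov property, its outbound legs alone collect $C(s,g)/\big(1-p(s,g)p(g,s)\big)$ for the reward $c$. Therefore
$$C(s,g)\le2H\big(1-p(s,g)p(g,s)\big)\le2\big(T(s,g)+T(g,s)\big)\le4D(s,g).$$

Now apply Lemma 11 to any reward $r'$ with $|r'|\le c$. Here $|V|\le2H$ and $|R|\le4D$, so
$$\langle y-x,r'\rangle\le2|z_0|+6\sum_{i\ge1}|z_i|\le6e(x).$$
Taking the supremum over $r'$ proves the second bound. ∎

**Proof of Theorem 5.**

*The initial point.* With $k=K$, the quantity $\bar J$ in (6) is at least $J_r^\star$. Lemma 12 gives $\langle x_0,r\rangle\le J_r^\star+2e(x_0)$. Combining this with (6) at accuracy $\delta$ yields
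$$e(x_0)\le\delta,\qquad\langle x_0,r\rangle\ge\bar J-\delta .$$

*Each round halves the residual.* Suppose $x_j\ge0$ and $e(x_j)\le\delta_j$. Let $y$ be given by Lemma 12. Then $y-x_j$ is feasible in step 2, and $G_j(y-x_j)=0$. So the computed $v$ has $G_j(v)\le\delta_j/2$.

Since $x_{j+1}=x_j+v+(x_j+v)_-$, the triangle inequality gives $e(x_{j+1})\le G_j(v)\le\delta_j/2$. Since $x_j\ge0$ and $c\ge1$, we also have $\|x_{j+1}-x_j\|_1\le\|v\|_1\le6\delta_j$. By induction,
$$e(x_\Lambda)\le\delta/H,\qquad\langle x_\Lambda,r\rangle\ge\bar J-13\delta .$$

*The cost of a round.* Write $\odot$ for the entrywise product. Using $a_-=(|a|-a)/2$,
$$-G_j(v)=\tfrac12\langle w,x_j+v\rangle-\|z(x_j+v)\|_1-\big\|\tfrac12\,w\odot(x_j+v)\big\|_1 .$$
The feasible ball is the image of the simplex on $2N$ coordinates under $(y^+,y^-)\mapsto6\delta_j(y^+-y^-)/c$. So, up to an additive constant, the problem has the form required by the Fact.

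Since $w\le\alpha\ell\le\alpha Kc$, the columns have norm at most $9\alpha K\delta_j$. Accuracy $\delta_j/2$ therefore takes $O(\alpha K\log N)$ passes. The $\Lambda$ rounds and step 1 together give the stated count.

*The final policy.* Let $\pi$ be the output and $V=V_r^\pi$. Its Bellman equation gives $\langle x_\Lambda,\Delta V\rangle=\langle x_\Lambda,r\rangle$. By Lemma 12, some occupancy measure $y$ has $\|y-x_\Lambda\|_1\le2\delta/H$. Using (1) and $|\Delta V|\le2H$,
$$J_r(\pi)=\langle y,\Delta V\rangle\ge\langle x_\Lambda,r\rangle-4\delta\ge\bar J-\varepsilon\ge J_r^\star-\varepsilon. \tag{7}$$
∎

### C.5 Extended Results

**Proof of Proposition 6.** Each call also provides an upper bound on $V_r^\star$. Let $\theta$ be the dual output in (6), and put
$$\lambda=\max\Big\{0,\ \max_{s,a}\frac{r(s,a)-3B(s,a)^\top\theta}{\ell(s,a)}\Big\},\qquad U(s)=3F(s)^\top\theta+\lambda KH .$$
We have $r\le3B^\top\theta+\lambda\ell$. Summing along any policy gives $V_r^\star\le U$. Evaluating the maximum in (6) gives $\bar J=3\bar F^\top\theta+\lambda K=(1-\gamma)\mathbb E_\nu U$. So by (7), a call with accuracy $\varepsilon/2$ returns a policy $\pi$ with
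$$\mathbb E_\nu[U-V_r^\pi]\le\varepsilon H/2 .$$

Start with all states active. In round $i$, take $\nu$ uniform on the active states and obtain $\pi_i$ and $U_i$. Evaluate $\pi_i$, and deactivate the states where $U_i-V_r^{\pi_i}\le\varepsilon H$. This difference is nonnegative, so by Markov's inequality at most half of the active states remain. After at most $1+\log_2n$ rounds,
$$W:=\max_iV_r^{\pi_i}\ge V_r^\star-\varepsilon H .$$

At each $s$, let $\pi$ act as a policy $\pi_i$ attaining $W(s)$. The Bellman operator of $\pi$ maps $W$ to a function at least $W$. By monotonicity, $V_r^\pi\ge W$. ∎

**Proof of Proposition 7.** Section C.1 applied to $D'$ gives (2), with $L_i\ge D'(g_i,g_i')$ and $\|B(s,a)\|_1\le\alpha K'$. With $\ell=K=K'$ we have $c=2$, and all occupancy measures lie in $X_{K'}$. The proof of Theorem 5 therefore applies once the first bound of Lemma 12 is established, since it now implies the second.

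Occupancy measures form a compact convex set. By the minimax theorem,
$$\min_y\|x-y\|_1=\max_{|r'|\le1}\big(\langle x,r'\rangle-J_{r'}^\star\big).$$
For $|r'|\le1$, the function $V_{r'}^\star$ is $2$-Lipschitz and bounded by $H$. By (2), it equals $F^\top\theta$ with $\|\theta\|_\infty\le2$.

Bellman's inequality gives $r'\le B^\top\theta$, and $J_{r'}^\star=\bar F^\top\theta$. For $x\ge0$, it follows that
$$\langle x,r'\rangle-J_{r'}^\star\le-\theta^\top z(x)\le2e(x).\qquad∎$$

**Proof of Proposition 8.** Let $\eta=\varepsilon/H^2$, and mark quantities of the estimated MDP with hats. Under any policy, the laws of the first $t$ transitions in the two MDPs differ by at most $t\eta$ in $\ell_1$. Hence
$$\|\hat\rho^\pi-\rho^\pi\|_1\le H\eta\le\varepsilon/2 .$$

Let $W\in[0,H]^S$ be the goal-reaching cost, under $\hat P$, of the true policy $\pi_g$. Subtracting the two Bellman equations and iterating gives
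$$W(s)-T(s,g)=\mathbb E_s^{\pi_g}\sum_{t<\tau_g}\gamma^{t+1}\big((\hat P-P)W\big)(s_t,a_t)\le\eta H\,T(s,g).$$
So $\hat D\le2D$, and $\hat\ell\le1+\eta H+2\,\mathbb E_{s'\sim P}D(s,s')\le2\ell$. If $I(\pi)\le k$, then
$$\hat I(\pi)\le2k+H\eta(H+1)\le4k .$$
Apply Theorem 4 in the estimated MDP. Transferring each of the two returns to the true MDP costs at most $\varepsilon/2$. ∎

**Proof of Proposition 9.** We use the interactive proof of [GKR15] in its multilinear form [Tha22, Section 4.6]. Fix a circuit of size $\sigma$ and depth $L$ with input $\xi$. Over a field of characteristic two and size $\mathrm{poly}(\sigma)$, the protocol verifies a claimed output bit, and has the following properties.

- It has $O(L\log\sigma)$ rounds, and the verifier's coins are public.
- Each prover message, and the verifier's memory between rounds, consists of $O(\log\sigma)$ field elements.
- The input is used only in a final test $\tilde\xi(u)=v$. Here $\tilde\xi$ is the multilinear extension of $\xi$, and $(u,v)$ is the verifier's final memory.
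- A true claim can be made to pass with probability $1$. A false claim passes with probability at most $1/10$ under any prover strategy.

Build an MDP whose states are the verifier's memories together with the round number. Its actions are the prover's messages, and its transitions follow the verifier. Rejection and the final states $(u,v)$ are absorbing. At an additional initial state, two actions claim the outputs $0$ and $1$, and all other actions lead to rejection. This MDP does not depend on $\xi$, and it has $\log N=O(\log^2\sigma)$.

Let $H$ be ten times the number of steps of the protocol. Then $K\le H+1=O(L\log\sigma)$. Let $r_\xi$ equal $1$ at the final states with $\tilde\xi(u)=v$, and $0$ elsewhere. For fixed $u$, the bits of $\tilde\xi(u)$ are parities of bits of $\xi$. So $r_\xi$ can be computed in depth $O(\log\sigma)$.

The optimal normalized return is at least $9/10$. After any first action other than the true claim, the return is at most $1/10$. Thus a $1/4$-optimal policy makes the true claim with probability at least $11/16$, and the output bit can be read from the leading bits of its table. Composing the circuit for $r_\xi$ with the assumed circuit gives depth $L^{1-\eta}\,\mathrm{polylog}(\sigma)$. ∎
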